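\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Convex Proximal Inertial Gradient Descent with Predetermined Bounded Stepsizes and Inertia in $[0,1]$ Has Optimal Rate $1/(k\ln k)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The proximal inertial gradient descent (PIGD) is known to reach a non-ergodic $O(1/k)$ rate on convex composite problems with suitable stepsizes below $2/L$. We determine how far this rate can be improved if the stepsizes only have to stay bounded. Take any deterministic schedule fixed in advance, with stepsizes in $(0,\Gamma/L]$, $\Gamma\ge1$, and inertial parameters in $[0,1]$. We construct a smooth convex problem of dimension at most $N+1$ on which the error of the $N$-th iterate is at least $cL\|x^0-x^*\|^2/(\Gamma N\ln N)$. The best earlier lower bound, which also covers unbounded stepsizes, has order $N^{-1.618\ldots}/\ln N$. The logarithm in our bound is necessary. We give one schedule, with stepsizes at most $1/L$ and inertial parameters in $[0,1)$, whose error is $O(L\|x^0-x^*\|^2/(k\ln k))$ at every iterate on every convex composite problem that has a minimizer. In this class of schedules, inertia therefore improves the dimension-free worst-case rate by exactly a logarithmic factor.
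\end{abstract}

\begin{IEEEkeywords}
Proximal inertial gradient descent; Heavy-ball method; Lower bounds; Non-ergodic convergence rates; Bounded stepsizes
\end{IEEEkeywords}

\section{Introduction}
We consider the composite problem
\begin{equation}\label{model}
\min_{x\in\RR^d}\{F(x):=f(x)+g(x)\}.
\end{equation}
Throughout, $f$ is convex and $L$-smooth, meaning that $\nabla f$ is $L$-Lipschitz, $g$ is proper, closed and convex, and $F$ has a minimizer $x^*$. Starting from $x^{-1}=x^0$, the proximal inertial gradient descent (PIGD) \cite{ochs} computes
\begin{equation}\label{scheme}
x^{k+1}=\textbf{prox}_{\gamma_kg}[x^k-\gamma_k\nabla f(x^k)+\beta_k(x^k-x^{k-1})].
\end{equation}
For $g\equiv0$ this is the heavy-ball method \cite{polyak}. A \emph{schedule} is a deterministic sequence $(\gamma_k,\beta_k)$ fixed before the problem is seen. It may depend on $L$ and on the number of iterations.

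Sun, Qiao and Li \cite{sun} studied non-increasing $\beta_k\in[0,1)$ together with
\begin{equation}\label{coupling}
\gamma_k=(1-\beta_k)\bar\gamma,\qquad 0<\bar\gamma<2/L.
\end{equation}
They obtained $F(x^k)-\min F=O(1/k)$ in two cases: $F$ is coercive and $\inf_k\beta_k>0$, or $\beta_k=(k+1)^{-\theta}$ with $\theta>1$. This is the order that one already has without inertia. The purpose of inertia is to travel fast while each gradient step stays short, so we ask what is possible if \eqref{coupling} and the monotonicity are dropped and only the bound $\gamma_k=O(1/L)$ is kept. For $\beta_k\in[0,1]$ and unrestricted dimension, we show that the best worst-case rate is $1/(k\ln k)$.

\subsection{Interpretation by Dynamical Systems}
This subsection is motivation and is not used in the proofs. Let $g\equiv0$, $\min f=0$ and $\beta_k\equiv1$. Then \eqref{scheme} discretizes $\ddot x+\gamma(t)\nabla f(x)=0$, whose energy $\frac12\|\dot x\|^2+\gamma(t)f(x)$ cannot increase if $\gamma$ is non-increasing. The discrete balance has an extra term. With $v^k=x^k-x^{k-1}$, convexity and $\|\nabla f\|^2\le2Lf$ give
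\begin{equation*}
\tfrac12\|v^{k+1}\|^2+(\gamma_k-L\gamma_k^2)f(x^k)\le\tfrac12\|v^k\|^2+\gamma_kf(x^{k-1}).
\end{equation*}
So one iteration may raise the energy by a fraction of order $L\gamma_k$. A decrease $\gamma_{k+1}\le\gamma_k-L\gamma_k^2$ compensates for this. It permits $\gamma_k$ of order $1/(Lk)$, and then the velocity on a constant slope grows like $\ln k$.

\textbf{The speed limit:} To go faster, a schedule must accumulate $L\sum\gamma_k\gg\ln N$ during a period with little friction. We prove that some smooth convex function then amplifies the iterates exponentially in $L\sum\gamma_k$, however irregular the stepsizes are.

\subsection{Related Works}
For the heavy-ball method, Ghadimi et al. \cite{ghadimi} proved an ergodic $O(1/k)$ rate with constant parameters. They also proved a last-iterate $O(1/k)$ rate with harmonic stepsizes and $\beta_k\to1$. Sebbouh et al. \cite{sebbouh} obtained $o(1/k)$ on each fixed problem, which is not a uniform bound. We know of no earlier deterministic schedule with bounded stepsizes and $\beta_k\in[0,1]$ that improves the worst-case order $1/k$.

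Long steps do improve it. The silver stepsizes of Altschuler and Parrilo \cite{silver} give $O(N^{-\log_2(1+\sqrt2)})$ without inertia, also in the proximal case \cite{bok}. This order is optimal for gradient descent \cite{jeong}. Rules for joining such schedules appear in \cite{zhangjiang,grimmer}, and \cite{anytime} repeats them to obtain a rate at every iterate. All these schedules have unbounded stepsizes. He and Zhang \cite{he} reach $O(k^{-3/2})$ with random heavy-ball schedules whose inertial parameters may exceed one.

On the negative side, the heavy-ball method can cycle \cite{lessard}, and constant parameters cannot accelerate it on smooth strongly convex functions \cite{goujaud}. The closest work is by Ma and Zhang \cite{ma}. For every schedule with $\gamma_k\ge0$ and $\beta_k\in[0,1)$, they prove a lower bound of order $N^{-(1+\sqrt5)/2}/\ln N$. This leaves room for polynomial acceleration with short steps. Like them, we work on an interval that retains half of the momentum. Our last step also uses a one-sided penalty placed beyond the earlier iterates, as in \cite{ma,jung}. The amplification mechanism is different. It uses an averaging estimate of the kind used for random Schr\"odinger operators \cite{aizenman}.

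\subsection{Contribution and Organization}
The results are as follows.

1. \textbf{A lower bound for bounded stepsizes:} For $\Gamma\ge1$, every schedule with $0<\gamma_k\le\Gamma/L$ and $\beta_k\in[0,1]$ has worst-case error at least $cL\|x^0-x^*\|^2/(\Gamma N\ln N)$ after $N$ iterations. The hard problem has $g\equiv0$, a coercive $f$ and dimension at most $N+1$. The bound improves on \cite{ma} whenever $\Gamma=o(N^{(\sqrt5-1)/2})$.

2. \textbf{Exponential instability:} The lower bound follows from a stronger statement. If such a schedule ever exceeds a speed of order $\Gamma\ln N/L$, its worst-case error is exponentially large.

3. \textbf{A matching non-ergodic rate:} One schedule with $0<\gamma_k\le1/L$ and $\beta_k\in[0,1)$ attains $O(1/(k\ln k))$ at every iterate for every problem \eqref{model}. Coercivity is not needed.

Section II defines the speed and gives technical lemmas. Section III contains the lower bound, Section IV the matching schedule, and Section V the conclusion. The proofs are in the appendices. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

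\section{Speed of a Schedule and Technical Lemmas}
Unless stated otherwise, Sections II and III use the normalization
\begin{equation}\label{normal}
g\equiv0,\qquad L=1,\qquad N\ge2,\qquad 0<\gamma_k\le1,\quad 0\le\beta_k\le1\quad(0\le k<N).
\end{equation}

\subsection{Performance on a Flat Quadratic}
The \emph{speed} of the schedule and its maximum are
\begin{equation}\label{speed}
w_{-1}=0,\qquad w_k=\gamma_k+\beta_kw_{k-1},\qquad W=\max_{k<N}w_k.
\end{equation}
Thus $w_k=\|x^{k+1}-x^k\|$ on a linear function of unit slope. Under \eqref{normal} we have $W\le N$.

\begin{lemma}\label{slow}
Let $z^{k+1}=z^k-\gamma_k\mu z^k+\beta_k(z^k-z^{k-1})+q_k$ for $0\le k<N$.

(a) If $z^{-1}=z^0=1$, $q_k\equiv0$ and $0<\mu\le1/(2NW)$, then all $z^k$ lie in $[\frac12,1]$ and $z^k-z^{k+1}\ge\mu w_k/2$.

(b) If $z^{-1}=z^0=0$, $q_k\ge0$ and $\mu=1/(2N^3)$, then $z^N\ge\frac12\sum_kq_k$.
\end{lemma}

Part (a) does not use the bound on $\gamma_k$. It shows that the error on $\mu z^2/2$ is at least $\mu/8$, so bounded speed forces a worst-case error of order at least $1/N$. The coupling \eqref{coupling} gives $W\le\bar\gamma$. Non-increasing inertia with a fixed $\beta_0<1$ gives $W\le\max_k\gamma_k/(1-\beta_0)$. Hence both conditions of \cite{sun} must be dropped to gain anything with bounded stepsizes.

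\subsection{Technical Lemmas}
The next lemma turns one large iterate into a large final error.

\begin{lemma}\label{finish}
Let $h$ be strongly convex and $\frac12$-smooth on a Hilbert space, with minimizer $0$. Suppose that the iterates \eqref{scheme} for $h$ satisfy $\|x^0\|=1$ and $A:=\max_{k\le N}\|x^k\|\ge2$. Then there are a strongly convex $1$-smooth function on $\RR^d$, $d\le N+1$, and a starting point at distance one from its minimizer, for which the error after $N$ iterations is at least $cN^{-13}A^2$.
\end{lemma}

From now on, $\lambda$ is uniformly distributed on $[\frac18,\frac14]$ and $\EE$ is the expectation in $\lambda$. The following estimate rests on a classical invariance of Cauchy laws \cite{letac}.

\begin{lemma}\label{cauchy}
Let $H(\lambda)=\sum_nq_n/(\lambda_n-\lambda)$ be a nonzero finite sum with $q_n\ge0$ and $\lambda_n>0$. Then
\begin{equation*}
\EE\left|\ln\frac{|H(\lambda)|}{H(-1)}\right|\le C.
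\end{equation*}
\end{lemma}

\section{Lower Bounds}
The hard function is a quadratic plus small bumps centered at the iterates. If an iterate is at distance at least $r$ from all the others, a bump can give it an extra force of order $r$ without destroying convexity. We use these forces to excite oscillators in new coordinates. The oscillators separate the later iterates further, which permits larger forces. Using a continuum of curvatures $\lambda$ prevents the oscillators from returning close to an earlier position.

\subsection{Oscillators on an Interval with Little Friction}
Choose $t<N$ with $w_t=W$, and let $s\in[0,t]$ be the least index with $\beta_{s+1}\cdots\beta_t\ge\frac12$. Unrolling \eqref{speed} gives $W\le\sum_{k=s}^t\gamma_k+W/2$, that is,
\begin{equation}\label{mass}
\sum_{k=s}^t\gamma_k\ge W/2.
\end{equation}
The integers in $(s,t]$ are called \emph{sites}. For $s\le k\le t$ put
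\begin{equation*}
\ell_k=\beta_{s+1}\cdots\beta_k\in[\tfrac12,1],\qquad \pi_k=\gamma_k/\ell_k\in[\gamma_k,2\gamma_k].
\end{equation*}
The \emph{mass} of a set of sites is the sum of its $\pi_k$, and $\pi[a,b)$ is the mass of $[a,b)$. At a site $k$, the scheme with gradient $\lambda u_k-\varphi_k$ reads
\begin{equation}\label{string}
\frac{u_{k+1}-u_k}{\ell_k}-\frac{u_k-u_{k-1}}{\ell_{k-1}}=-\pi_k(\lambda u_k-\varphi_k).
\end{equation}
A \emph{free solution} is a sequence $u_s,\dots,u_{t+1}$ that satisfies \eqref{string} at all sites with $\varphi\equiv0$. For a site $a$, let $k\mapsto U_{ak}(\lambda)$ be the free solution with $U_{aa}=0$ and $U_{a,a+1}=\ell_a$. The response from rest to forces $\varphi_a$ is $u_k=\sum_{a<k}\pi_a\varphi_aU_{ak}$.

\begin{lemma}\label{green}
There are real numbers $\tau_a\ge\frac16$ and $\Lambda_a$, indexed by the sites, such that the following hold for all sites $a<b$.

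(a) $\Lambda_a\le\Lambda_b+C$.

(b) If $\pi[a,b)\ge1$, then $\EE|U_{ab}|\ge c\sqrt{\tau_a\tau_b}\,e^{\Lambda_b-\Lambda_a}$.

(c) If $\pi[a,b)\ge1$, and $k>b$ and $j\ne k$ are sites, then
\begin{equation*}
\frac{\EE|U_{aj}-U_{ak}|}{\sqrt{\tau_a}}+\frac{\EE|U_{bj}-U_{bk}|}{\sqrt{\tau_b}}\ge\frac{c\,e^{\Lambda_b-\Lambda_k}}{\sqrt{\tau_k}}.
\end{equation*}
\end{lemma}

Let $\mathcal L$ be the Hilbert space of $\RR^2$-valued functions $Y(\lambda)$ with $\|Y\|^2=\EE|Y(\lambda)|^2<\infty$. The key point of the next lemma is the factor $M$: forces of size $\tau_a^{-1/2}$ on an interval produce a separation proportional to its mass.

\begin{lemma}\label{force}
Let $p<q$ be sites, $J=[p,q)$ and $\pi[p,q)\ge M\ge6$. There are measurable functions $\sigma_a(\lambda)\in\{-1,1\}^2$, $a\in J$, such that the vectors
\begin{equation*}
Y_J^k:=\sum_{a\in J,\ a<k}\pi_a\frac{\sigma_a}{\sqrt{\tau_a}}U_{ak}\in\mathcal L,\qquad 0\le k\le t,
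\end{equation*}
satisfy, for every site $k\ge q$ and every $j\in[0,t]\setminus J$ with $j\ne k$,
\begin{align}
\|Y_J^k\|&\ge cM\sqrt{\tau_k}\,e^{\Lambda_k-\Lambda_q},\label{amp}\\
\|Y_J^j-Y_J^k\|&\ge cM\,e^{\Lambda_p-\Lambda_k}/\sqrt{\tau_k}.\label{sep}
\end{align}
\end{lemma}

\subsection{Instability and the Sublinear Lower Bound}
Applying Lemma \ref{force} on consecutive intervals gives the speed limit.

\begin{theorem}\label{unstable}
There are absolute constants $C_0\ge1$ and $c_0>0$ with the following property. Assume \eqref{normal} and $W\ge C_0\ln N$. Then there are a strongly convex $1$-smooth $f$ on $\RR^d$, $d\le N+1$, and a point $x^0$ with $\|x^0-x^*\|=1$ such that
\begin{equation*}
f(x^N)-\min f\ge e^{c_0W}.
\end{equation*}
\end{theorem}

A slow schedule fails by Lemma \ref{slow}, and a fast one fails by Theorem \ref{unstable}. This yields the main lower bound, which we state without the normalization.

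\begin{theorem}\label{lower}
Let $L>0$, $\Gamma\ge1$ and $N\ge2$. For every schedule with $0<\gamma_k\le\Gamma/L$ and $0\le\beta_k\le1$, there are a strongly convex $L$-smooth $f$ on $\RR^d$, $d\le N+1$, and a point $x^0\ne x^*$ such that \eqref{scheme} with $g\equiv0$ satisfies
\begin{equation*}
f(x^N)-\min f\ge\frac{c\,L\|x^0-x^*\|^2}{\Gamma N\ln N}.
\end{equation*}
\end{theorem}

In both theorems the modulus of strong convexity may depend on $N$. Theorem \ref{lower} also shows that a worst-case rate $O(N^{-1-\epsilon})$ with $\beta_k\in[0,1]$ requires a stepsize of order at least $N^\epsilon/(L\ln N)$.

\section{Matching Convergence Rates}
We return to a general $g$. The construction is written for $L=1$; for other $L$, divide all stepsizes by $L$. Let $|\partial F(x)|$ be the least norm of a subgradient of $F$ at $x$, or $+\infty$ if there is none.

\subsection{Long Steps Made of Short Steps}
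A \emph{block} is a finite schedule whose first inertial parameter is zero. Its iterates do not depend on the incoming velocity.

\begin{definition}
A block is \emph{implicit of length $S>0$} if, for every problem \eqref{model} and every starting point $x$, its output $y$ satisfies
\begin{equation}\label{implicit}
2S(F(y)-F(u))+S^2|\partial F(y)|^2+\|y-u\|^2\le\|x-u\|^2\qquad(u\in\operatorname{dom}g).
\end{equation}
It is \emph{explicit of length $b\ge0$} if, for every problem and every starting point $y$ with $|\partial F(y)|<\infty$, its iterates stay within distance $b|\partial F(y)|$ of $y$ and its output $y'$ satisfies
\begin{equation}\label{explicit}
2b(F(y)-F(u))+\|y'-u\|^2\le\|y-u\|^2+b^2|\partial F(y)|^2\qquad(u\in\operatorname{dom}g).
\end{equation}
\end{definition}

These are the inequalities satisfied by $\textbf{prox}_{SF}$ and by a least-norm subgradient step of size $b$. The empty block is explicit of length zero. The next lemma shows that $T$ short inertial steps can replace one step of size about $T\ln T$. Harmonic stepsizes and extrapolated points of the kind used in its proof appear in \cite{ghadimi,sebbouh}.

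\begin{lemma}\label{run}
Let $T\ge1$, $\frac12\le\beta<1$ and $0<\delta\le\frac14$. The block of $T$ iterations with $\gamma_k=\delta/(k+1)$, $\beta_0=0$ and $\beta_k=\beta$ for $k\ge1$ is explicit of length
\begin{equation*}
b=\sum_{k<T}\gamma_k(1+\beta+\dots+\beta^{T-k-1}).
\end{equation*}
For $\beta=T/(T+1)$ and $\delta=\frac14$, we have $b\ge T\ln(T+1)/(8e)$.
\end{lemma}

The following rule adapts the joining rules of \cite{zhangjiang,grimmer}. It needs only \eqref{implicit} and \eqref{explicit}, so the middle block need not be a gradient step.

\begin{lemma}\label{join}
(a) One iteration with $(\gamma,\beta)=(1,0)$ is implicit of length $1$.

(b) Concatenate an implicit block of length $S_1$, an explicit block of length $b$ and an implicit block of length $S_2$. If $b^2+b(S_1+S_2)\le S_1S_2$, the result is implicit of length $S_1+b+S_2$.
\end{lemma}

\subsection{Sublinear Rate under General Convexity}
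Let $\rho=1+\sqrt2$. For $j\ge0$, let $T_j$ be the least positive integer with $T_j\ln(T_j+1)\ge8e\rho^{j-1}$. Let $\mathcal R_j$ be the block of Lemma \ref{run} with $T=T_j$, $\beta=T_j/(T_j+1)$, and $\delta\le\frac14$ chosen so that its length is $\rho^{j-1}$. Following the silver recursion \cite{silver}, let $\mathcal S_0$ be the block of Lemma \ref{join}(a) and put
\begin{equation*}
\mathcal S_{j+1}=(\mathcal S_j,\mathcal R_j,\mathcal S_j).
\end{equation*}
Since $\rho^2=2\rho+1$, Lemma \ref{join} shows that $\mathcal S_j$ is implicit of length $\rho^j$. Its number of iterations satisfies $N_{j+1}=2N_j+T_j$. As $T_j\le C\rho^j/(j+1)$ and $\rho>2$,
\begin{equation}\label{count}
N_j\le C\rho^j/(j+1).
\end{equation}
To control the iterates inside the blocks, we repeat each block many times, as in \cite{anytime}.

\begin{theorem}\label{upper}
Consider the schedule consisting of $50^j$ copies of $\mathcal S_j$ for $j=0,1,2,\dots$ in turn. It has $0<\gamma_k\le1/L$ and $0\le\beta_k<1$. For every problem \eqref{model}, every $x^0$ and every $k\ge1$,
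\begin{equation*}
F(x^k)-\min F\le\frac{C\,L\|x^0-x^*\|^2}{k\ln(k+1)}.
\end{equation*}
\end{theorem}

\subsection{Linear Rate under Optimal Strong Convexity}
The same blocks save a logarithm under the growth condition used in \cite{sun}, provided that its constant is known.

\begin{corollary}\label{linear}
Suppose that $F(x)-\min F\ge\nu\operatorname{dist}(x,\arg\min F)^2$ for all $x$, where $\nu>0$ and $\kappa:=L/\nu\ge2$. Let $j=\lceil\log_\rho\kappa\rceil$. Then $n\ge1$ copies of $\mathcal S_j$ use at most $Cn\kappa/\ln\kappa$ iterations and end with error at most $3^{-n}L\|x^0-x^*\|^2$.
\end{corollary}

\section{Conclusion}
Fix $\Gamma\ge1$. Among deterministic predetermined schedules with $0<\gamma_k\le\Gamma/L$ and $\beta_k\in[0,1]$, the optimal dimension-free non-ergodic rate has order $1/(k\ln k)$, both for PIGD and for the heavy-ball method. Within this class, the $O(1/k)$ rate of \cite{sun} can be improved by a logarithm and by no more. We have not optimized the constants, and we do not claim that the dependence on $\Gamma$ or Corollary \ref{linear} is sharp. The lower bound does not cover adaptive or random parameters, inertia above one, or a fixed dimension.

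\appendices
\section{Proof of Lemma \ref{slow}}
(a) The differences $d_k=z^k-z^{k+1}$ satisfy $d_k=\beta_kd_{k-1}+\gamma_k\mu z^k$ and $d_{-1}=0$. If $z^0,\dots,z^k\in[\frac12,1]$, comparison with \eqref{speed} gives $\mu w_i/2\le d_i\le\mu w_i$ for $i\le k$. Hence $1\ge z^{k+1}\ge1-\mu NW\ge\frac12$, and the claim follows by induction.

(b) By linearity we may assume that $q_j=1$ and that all other $q_k$ vanish. Then $z^j=0$ and $z^{j+1}=1$. Suppose that $\frac12\le z^i\le N$ for $j<i\le k$. The recursion gives $-\mu N^2\le z^{i+1}-z^i\le1$ for these $i$. Hence $\frac12=1-\mu N^3\le z^{k+1}\le N$, which completes the induction.

\section{Proof of Lemma \ref{finish}}
Let $u$ be the unit vector in the direction of an iterate of norm $A$. The numbers $\vartheta_k=\max\{1,\langle u,x^0\rangle,\dots,\langle u,x^k\rangle\}$ increase from $1$ to $A$. So there is $k\ge1$ with $\vartheta_k-\vartheta_{k-1}\ge A/(2N)$. For this $k$ we have $\langle u,x^k\rangle=\vartheta_k$ and $\langle u,x^k-x^{k-1}\rangle>0$.

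Add a real coordinate $z$, let $\mu=1/(2N^3)$, and put
\begin{equation*}
m(x,z)=\langle u,x\rangle-z-\vartheta_{k-1},\qquad f(x,z)=h(x)+\tfrac\mu2z^2+\tfrac18\max\{m(x,z),0\}^2.
\end{equation*}
This function is strongly convex and $1$-smooth, and each of its three terms is minimized at the origin. Its iterates $X^j$ from $X^0=(x^0,0)$ equal $(x^j,0)$ for $j\le k$.

Put $\eta=1/(16N^4)$. Let $l$ be the first index in $[k,N)$ with $\gamma_l\ge\eta$, or $l=N$ if there is none. For $k\le j\le l$, unrolling the scheme and using $\|\nabla f(X)\|\le\|X\|$ gives
\begin{equation*}
X^j=X^k+a_j(X^k-X^{k-1})+\varepsilon_j,\qquad 0\le a_j\le N,\qquad \|\varepsilon_j\|\le N^2\eta\max_{i<j}\|X^i\|.
\end{equation*}
By induction, $\|X^j\|\le4NA$ and $\|\varepsilon_j\|\le A/(4N)$. Therefore
\begin{equation*}
m(X^l)\ge\frac A{2N}-\frac{\sqrt2A}{4N}\ge\frac A{8N}.
\end{equation*}
If $l=N$, the third term of $f$ gives the claim. Otherwise, the last coordinate obeys Lemma \ref{slow}(b) with $q_j=\gamma_j\max\{m(X^j),0\}/4$. Hence $z^N\ge\eta A/(64N)$, and the error is at least $\mu(z^N)^2/2\ge cN^{-13}A^2$.

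Finally, restrict $f$ to the span of $X^0,\dots,X^N$. This subspace contains the minimizer. It also contains $\nabla f(X^j)$ for $j<N$, because $\gamma_j>0$. So the restriction has the same iterates and the same error.

\section{Proof of Lemma \ref{cauchy}}
The real rational function $H$ maps the upper half-plane into itself. For a real interval $B$, let $\omega_B(p)$ be the angle that $B$ subtends at $p$, divided by $\pi$. Then $\omega_B\circ H$ is bounded and harmonic, with boundary values $1_B\circ H$ outside a finite set. If $\zeta$ is a standard Cauchy variable, the Poisson formula gives
\begin{equation*}
\mathbb P(H(\zeta)\in B)=\omega_B(H(\mathrm i)).
\end{equation*}
For $T>1$ and $B=[-|H(\mathrm i)|/T,|H(\mathrm i)|/T]$, the right side is at most $\frac2\pi\arcsin(1/T)\le1/T$. The same argument applies to $-1/H$. Hence $\bigl|\ln|H(\zeta)/H(\mathrm i)|\bigr|$ has mean at most $2$.

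The density of $\lambda$ is at most a constant times that of $\zeta$. It remains to compare $|H(\mathrm i)|$ with $H(-1)$. Each $1/(\lambda_n-\mathrm i)$ lies in the first quadrant and has modulus between $1/(\lambda_n+1)$ and $\sqrt2/(\lambda_n+1)$. Thus $H(-1)/\sqrt2\le|H(\mathrm i)|\le\sqrt2H(-1)$.

\section{Proof of Lemma \ref{green}}
For functions of $\lambda$, write $X\preceq Y$ if $\EE\max\{\ln|X/Y|,0\}\le C$. Write $X\simeq Y$ if also $Y\preceq X$. Such relations can be chained and multiplied a bounded number of times. They can also be added after taking absolute values. By Jensen's inequality,
\begin{equation}\label{jensen}
X\preceq Y\quad\Longrightarrow\quad\EE|Y|\ge c\exp(\EE\ln|X|).
\end{equation}

\emph{Step 1: the Green matrix.} Let $K$ be the positive definite matrix, indexed by the sites, of the form $\sum_{k=s}^t(u_{k+1}-u_k)^2/\ell_k$ with $u_s=u_{t+1}=0$. Put $\Pi=\operatorname{diag}(\pi_k)$ and $G(\lambda)=(K-\lambda\Pi)^{-1}$.

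Let $\phi$ and $\psi$ be the free solutions with $\phi_s=0$, $\phi_{s+1}=1$ and $\psi_{t+1}=0$, $\psi_t=1$. Their Wronskian $\omega=(\psi_k\phi_{k+1}-\phi_k\psi_{k+1})/\ell_k$ does not depend on $k$. At $\lambda=-1$, the sequence $\phi$ is increasing and $\psi$ is decreasing. So $\omega$, and $\phi_a$ and $\psi_a$ for every site $a$, are polynomials in $\lambda$ that are positive at $-1$. We ignore their finitely many zeros. Substitution in \eqref{string} gives
\begin{equation}\label{formula}
U_{ab}=\frac{\psi_a\phi_b-\phi_a\psi_b}{\omega}\quad\text{for all sites }a,b,\qquad G_{ab}=\frac{\phi_a\psi_b}{\omega}\quad\text{for }a\le b.
\end{equation}
Define
\begin{equation*}
\tau_a=G_{aa}(-1),\qquad \theta_{ab}=\frac{G_{ab}(-1)}{\sqrt{\tau_a\tau_b}},\qquad E_a=\left|\frac{\phi_a}{\psi_a}\right|^{1/2},\qquad\Lambda_a=\EE\ln E_a.
\end{equation*}
Then $\tau_a\ge1/(K+\Pi)_{aa}\ge\frac16$. For $a<b$ we have $0<\theta_{ab}<1$, and \eqref{formula} gives
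\begin{equation}\label{ident}
|G_{ab}|=\sqrt{|G_{aa}G_{bb}|}\,\frac{E_a}{E_b},\qquad G_{ab}U_{ab}=G_{aa}G_{bb}-G_{ab}^2.
\end{equation}

\emph{Step 2: averaging.} Diagonalizing $\Pi^{-1/2}K\Pi^{-1/2}$ shows that Lemma \ref{cauchy} applies to $\langle v,Gv\rangle$ for each fixed $v\ne0$. In particular, $G_{aa}\simeq\tau_a$.

Let $a<b$, and let $v_\pm=\mathbf e_a/\sqrt{\tau_a}\pm\mathbf e_b/\sqrt{\tau_b}$, where $\mathbf e_a,\mathbf e_b$ are coordinate vectors. Then $\langle v_\pm,G(-1)v_\pm\rangle\le4$, so polarization gives $G_{ab}\preceq\sqrt{\tau_a\tau_b}$.

Next, $G_{aa}-G_{ab}^2/G_{bb}$ is the $(a,a)$ entry of the inverse of the matrix obtained by deleting row and column $b$ from $K-\lambda\Pi$. Lemma \ref{cauchy} applies to this entry as well. Multiplying by $G_{bb}$ gives $G_{ab}U_{ab}\simeq\tau_a\tau_b(1-\theta_{ab}^2)$. With \eqref{ident}, we conclude that
\begin{equation}\label{Uest}
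E_a\preceq E_b,\qquad U_{ab}\simeq(1-\theta_{ab}^2)\sqrt{\tau_a\tau_b}\,\frac{E_b}{E_a}\qquad(a<b).
\end{equation}
The first relation proves (a).

\emph{Step 3: estimates at $\lambda=-1$.} Since $U_{ab}(-1)\ge\ell_a\ge\frac12$, the second identity in \eqref{ident} gives
\begin{equation*}
(1-\theta_{ab}^2)\sqrt{\tau_a\tau_b}=\theta_{ab}U_{ab}(-1)\ge\theta_{ab}/2.
\end{equation*}
The left side is also at least $(1-\theta_{ab}^2)/6$, so it is always at least $\frac18$. By \eqref{Uest} and the antisymmetry of $U$,
\begin{equation}\label{Ulow}
1\preceq U_{kj}\qquad\text{for all sites }j\ne k.
\end{equation}
Now let $\pi[a,b)\ge1$. Summing \eqref{string} over $[a,b)$ at $\lambda=-1$ gives $(\phi_b-\phi_{b-1})/\ell_{b-1}\ge\phi_a$. Hence $\phi_b\ge\frac32\phi_a$ and $\theta_{ab}^2=\phi_a\psi_b/(\phi_b\psi_a)\le\frac23$ at $\lambda=-1$. Therefore $U_{ab}\simeq\sqrt{\tau_a\tau_b}\,E_b/E_a$, and \eqref{jensen} proves (b).

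\emph{Step 4: two sources.} Put $D_a=U_{aj}-U_{ak}$ and $D_b=U_{bj}-U_{bk}$. From \eqref{formula},
\begin{equation*}
U_{ab}U_{kj}=U_{ak}D_b-U_{bk}D_a.
\end{equation*}
Bound the left side from below by Step 3 and \eqref{Ulow}. Bound the right side from above by \eqref{Uest}, using $1/E_b\preceq1/E_a$ in its second term. This yields
\begin{equation*}
\sqrt{\tau_a\tau_b}\,\frac{E_b}{E_a}\preceq\sqrt{\tau_k}\,\frac{E_k}{E_a}\bigl(\sqrt{\tau_a}|D_b|+\sqrt{\tau_b}|D_a|\bigr).
\end{equation*}
Divide by $\sqrt{\tau_a\tau_b\tau_k}\,E_k/E_a$ and apply \eqref{jensen} to obtain (c).

\section{Proof of Lemma \ref{force}}
We choose the signs by Auerbach's determinant argument. For fixed $\lambda$, the free solutions form a plane with coordinates $(u_s,u_{s+1})$. Each sign vector $\epsilon\in\{-1,1\}^J$ defines a linear functional $u\mapsto\sum_{a\in J}\pi_a\tau_a^{-1/2}\epsilon_au_a$. These functionals span the dual plane, because $J$ contains two consecutive sites.

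Choose two of them whose determinant has the largest absolute value, and let the two components of $\sigma_a$ be their signs. Breaking ties in a fixed order makes this choice measurable. By Cramer's rule, each of the other functionals is a combination of these two with coefficients in $[-1,1]$. Taking $\epsilon_a$ to be the sign of $u_a$, we obtain for every free solution
\begin{equation}\label{auer}
\sqrt2\,\Bigl|\sum_{a\in J}\pi_a\frac{\sigma_a}{\sqrt{\tau_a}}u_a\Bigr|\ge\sum_{a\in J}\pi_a\frac{|u_a|}{\sqrt{\tau_a}}.
\end{equation}

By \eqref{formula}, we may take $u_a=U_{ak}$. Thus $\sqrt2\|Y_J^k\|\ge\sum_{a\in J}\pi_a\EE|U_{ak}|/\sqrt{\tau_a}$. The sites $a\in J$ with $\pi[a,k)<1$ have total mass less than one. Applying Lemma \ref{green}(b) and (a) to the other sites proves \eqref{amp}.

If $j<p$, then $Y_J^j=0$. In this case \eqref{sep} follows from \eqref{amp}, since $\tau_k\ge\frac16$, $\Lambda_k-\Lambda_q\ge-C$ and $\Lambda_p-\Lambda_k\le C$.

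If $j\ge q$, take $u_a=U_{aj}-U_{ak}$ in \eqref{auer}. This gives
\begin{equation*}
\sqrt2\|Y_J^j-Y_J^k\|\ge\sum_{a\in J}\pi_aP_a,\qquad P_a:=\EE|U_{aj}-U_{ak}|/\sqrt{\tau_a}.
\end{equation*}
By Lemma \ref{green}(c) and (a), there is $\delta=ce^{\Lambda_p-\Lambda_k}/\sqrt{\tau_k}$ such that $P_a+P_b\ge2\delta$ whenever $a<b$ lie in $J$ and $\pi[a,b)\ge1$. Each site has mass at most $2$, so the set $\{a\in J:P_a<\delta\}$ has mass at most $3$. The sum is therefore at least $(M-3)\delta\ge M\delta/2$.

\section{Proof of Theorem \ref{unstable}}
We use absolute constants $\varepsilon>0$ and $M\ge6$. The first is fixed in Step 3, independently of $M$. The second is then fixed in Step 2. The constant $C_0$ is chosen last.

\emph{Step 1: the trajectory.} By \eqref{mass}, the sites in $(s,t)$ have mass at least $W/2-2$. Starting from the left, cut off consecutive intervals $J_{-1},J_0,\dots,J_{2n+1}$, each of mass in $[M,M+2)$. For large $C_0$ we can have $n\ge\max\{2,cW\}$. Write
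\begin{equation*}
I_i=J_{2i}\cup J_{2i+1}=[t_i,t_{i+1}),\qquad0\le i\le n.
\end{equation*}
All of $t_0,\dots,t_{n+1}$ are sites. Let $\mu=1/(2N^3)$, and define
\begin{equation}\label{Ri}
R_0=R_1=\mu^{3/2}/5,\qquad R_{i+1}=R_i\exp(1+\Lambda_{t_i}-\Lambda_{t_{i+2}})\quad(1\le i<n).
\end{equation}
For $k\in I_i$ put $r_k=R_i/\sqrt{\tau_k}$.

We work in $\RR\times\mathcal L^{2n+2}$, with one factor $\mathcal L$ for each of $J_0,\dots,J_{2n+1}$. For $0\le k\le t$ define $x^k=(z^k,y^k)$ as follows. The number $z^k$ comes from Lemma \ref{slow}(a), which applies because $W\le N$. The component of $y^k$ that belongs to $J\subset I_i$ is $\varepsilon R_iY_J^k$. Then $x^0=(1,0)$. Let
\begin{equation*}
h_0(z,y)=\tfrac\mu2z^2+\tfrac12\langle\lambda y,y\rangle,\qquad\|(z,y)\|_\mu^2=\mu z^2+\|y\|^2,
\end{equation*}
where $\lambda$ acts by multiplication. By \eqref{string}, the points $x^k$ follow the scheme with gradients $\nabla h_0(x^k)-(0,\varphi_k)$. For $k\in J\subset I_i$, the force $\varphi_k$ equals $\varepsilon r_k\sigma_k$ in the factor of $J$ and vanishes in the other factors. For $k\notin[t_0,t_{n+1})$ it is zero.

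\emph{Step 2: separation.} We claim that for $k\in[t_0,t_{n+1})$,
\begin{equation}\label{apart}
\|x^k\|_\mu\ge r_k,\qquad\|x^j-x^k\|_\mu\ge r_k\quad(0\le j\le t,\ j\ne k).
\end{equation}
First let $k\in I_0\cup I_1$. Both $w_{k-1}$ and $w_k$ are at least $\frac12\sum_{a\in J_{-1}}\gamma_a\ge M/4\ge1$. By Lemma \ref{slow}(a), $z^k\ge\frac12$ and $|z^j-z^k|\ge\mu/2$. Since $r_k\le\sqrt6R_0\le\mu^{3/2}/2$, the claim holds.

Now let $k\in I_{i+1}$ with $1\le i<n$. At least one $J\in\{J_{2i},J_{2i+1}\}$ does not contain $j$. Applying \eqref{sep} to it, and then Lemma \ref{green}(a), gives
\begin{equation*}
\|y^j-y^k\|\ge c\,\varepsilon MR_i\exp(\Lambda_{t_i}-\Lambda_{t_{i+2}})/\sqrt{\tau_k}.
\end{equation*}
Here $c$ does not depend on $M$. Fix $M$ so that $c\varepsilon M\ge e$. The right side is then at least $r_k$. The choice $j=0$ also gives $\|y^k\|\ge r_k$, which proves \eqref{apart}.

\emph{Step 3: the function.} Fix a smooth $\chi:\RR\to[0,1]$ with $\chi=1$ on $(-\infty,\frac1{16}]$ and $\chi=0$ on $[\frac19,\infty)$. For $x=(z,y)$ put
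\begin{equation*}
h(x)=h_0(x)-\sum_{k\in[t_0,t_{n+1})}\langle\varphi_k,y-y^k\rangle\,\chi\!\left(\frac{\|x-x^k\|_\mu^2}{r_k^2}\right).
\end{equation*}
The $k$-th summand is supported in the $\|\cdot\|_\mu$-ball of radius $r_k/3$ around $x^k$. By \eqref{apart}, these balls are disjoint. The $k$-th ball contains neither the origin nor any other $x^j$ with $j\le t$.

By the product rule, the second derivative of the $k$-th summand in a direction $u$ has absolute value at most
\begin{equation*}
C\|\varphi_k\|\,\|u\|_\mu^2/r_k\le C\varepsilon\|u\|_\mu^2,
\end{equation*}
where $C$ depends only on $\chi$. Fix $\varepsilon$ so that this is at most $\|u\|_\mu^2/16$. The second derivative of $h_0$ lies between $\|u\|_\mu^2/8$ and $\|u\|^2/4$. Hence $h$ is strongly convex and $\frac12$-smooth, and its minimizer is $0$. Moreover, $\nabla h(x^k)=\nabla h_0(x^k)-(0,\varphi_k)$ for $k\le t$. So $x^0,\dots,x^t$ are the iterates of \eqref{scheme} for $h$.

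\emph{Step 4: growth.} Let $k=t_{n+1}$ and $D=\Lambda_{t_{n+1}}-\Lambda_{t_1}$. Telescoping \eqref{Ri} and using Lemma \ref{green}(a), we get
\begin{equation*}
R_n=R_0\exp(n-1+\Lambda_{t_1}+\Lambda_{t_2}-\Lambda_{t_n}-\Lambda_{t_{n+1}})\ge cR_0e^{n-2D}.
\end{equation*}
Applying \eqref{amp} to $J_{2n+1}$ and to $J_1$ gives, respectively,
\begin{equation*}
\|x^k\|\ge cR_0e^{n-2D},\qquad\|x^k\|\ge cR_0e^{D}.
\end{equation*}
One of the two exponents is at least $n/3$. Therefore $\|x^k\|\ge cN^{-9/2}e^{n/3}$.

Since $n\ge cW\ge cC_0\ln N$, this norm is at least $2$ for large $C_0$. Lemma \ref{finish} now gives a problem with error at least $cN^{-22}e^{2n/3}$. For a suitable $c_0>0$ and large $C_0$, this is at least $e^{c_0W}$.

\section{Proof of Theorem \ref{lower}}
The schedule $(\gamma_kL/\Gamma,\beta_k)$ satisfies \eqref{normal}. Let $W$ be its maximal speed. If $W\ge C_0\ln N$, Theorem \ref{unstable} gives a function with error at least one. Otherwise, apply Lemma \ref{slow}(a) to $\mu z^2/2$ with $\mu=1/(2C_0N\ln N)\le1$. Its error is at least $\mu/8$.

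In both cases we have a strongly convex $1$-smooth $\tilde f$ with initial distance one and error at least $c/(N\ln N)$. The function $f=(L/\Gamma)\tilde f$ is $L$-smooth and has the same iterates under the original schedule.

\section{Proof of Lemma \ref{run}}
Translate the starting point to $0$, and let $\zeta\in\partial F(0)$ have least norm. Define
\begin{equation*}
\tilde f(x)=f(x)-f(0)-\langle\nabla f(0),x\rangle,\qquad\tilde g(x)=g(x)-g(0)-\langle\zeta-\nabla f(0),x\rangle.
\end{equation*}
Both functions are convex and nonnegative, and they vanish at $0$. Put $x^{-1}=x^0=0$, $v^k=x^k-x^{k-1}$, $f_k=\tilde f(x^k)$ and $g_k=\tilde g(x^k)$. The scheme becomes
\begin{equation*}
v^{k+1}=\beta v^k-\gamma_k(\zeta+p^k+q^{k+1}),\qquad p^k=\nabla\tilde f(x^k),\quad q^{k+1}\in\partial\tilde g(x^{k+1}).
\end{equation*}
We have $\langle p^k,x^k\rangle\ge0$, $\langle q^{k+1},x^{k+1}\rangle\ge0$ and $\|p^k\|^2\le2f_k$.

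Let $m_T=0$ and $m_k=1+\beta m_{k+1}$. Put
\begin{equation*}
\alpha_k=\gamma_km_k,\qquad\eta_k=\beta m_k\alpha_k,\qquad z^k=x^k+\beta m_kv^k,
\end{equation*}
with $\alpha_T=\eta_T=0$. Then $b=\sum_{k<T}\alpha_k$, $z^0=0$, $z^T=x^T$ and $z^{k+1}=z^k-\alpha_k(\zeta+p^k+q^{k+1})$. The condition $\delta\le\beta/2$ gives $\gamma_k^2\le\beta(\gamma_k-\gamma_{k+1})$, where $\gamma_T=\delta/(T+1)$. Since $m_k$ and $\gamma_k$ decrease,
\begin{equation}\label{eta}
\eta_{k+1}+\alpha_k^2\le\eta_k,\qquad\eta_{k+1}\le\beta m_{k+1}\alpha_k\le\eta_k.
\end{equation}

We use the Lyapunov function
\begin{equation*}
\xi_k=\|z^k\|^2+2\eta_k(f_{k-1}+g_k)+\Sigma_k,\qquad\Sigma_k=2\sum_{j<k}\alpha_j\bigl(\langle p^j,x^j\rangle+\langle q^{j+1},x^{j+1}\rangle\bigr).
\end{equation*}
Let $\bar z=z^k-\alpha_kp^k$. Expanding the square and using $\langle p^k,v^k\rangle\ge f_k-f_{k-1}$ with \eqref{eta}, we obtain
\begin{equation*}
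\|\bar z\|^2\le\|z^k\|^2-2\alpha_k\langle p^k,x^k\rangle+2\eta_kf_{k-1}-2\eta_{k+1}f_k.
\end{equation*}
Next, $\bar z-\alpha_k\zeta=z^{k+1}+\alpha_kq^{k+1}$ and $\langle q^{k+1},v^{k+1}\rangle\ge g_{k+1}-g_k$. With \eqref{eta}, this gives
\begin{equation*}
\|\bar z-\alpha_k\zeta\|^2\ge\|z^{k+1}\|^2+2\alpha_k\langle q^{k+1},x^{k+1}\rangle+2\eta_{k+1}g_{k+1}-2\eta_kg_k.
\end{equation*}
Put $Q=2\eta_{k+1}f_k+2\eta_kg_k+2\alpha_k\langle p^k,x^k\rangle+\Sigma_k\ge0$. The last two inequalities say that
\begin{equation*}
\|\bar z\|^2+Q\le\xi_k,\qquad\xi_{k+1}\le\|\bar z-\alpha_k\zeta\|^2+Q.
\end{equation*}
By the triangle inequality, $\sqrt{\xi_{k+1}}\le\sqrt{\xi_k}+\alpha_k\|\zeta\|$. Since $\xi_0=0$, we conclude that $\|x^T\|^2+\Sigma_T=\xi_T\le b^2\|\zeta\|^2$.

For $u\in\operatorname{dom}g$, convexity gives $\langle p^k,u\rangle\le\tilde f(u)+\langle p^k,x^k\rangle$, and similarly for $q^{k+1}$. Hence
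\begin{equation*}
\|x^T-u\|^2-\|u\|^2=\|x^T\|^2+2\sum_{k<T}\alpha_k\langle\zeta+p^k+q^{k+1},u\rangle\le\xi_T+2b(F(u)-F(0)).
\end{equation*}
This proves \eqref{explicit}. We also have $\|x^T\|\le b\|\zeta\|$. Each initial part of the block has the same form with a smaller $b$, so this bound holds for all its iterates.

If $\beta=T/(T+1)$, then $\beta^T\ge1/e$ and $m_k\ge(T-k)/e$. The last assertion follows from
\begin{equation*}
\sum_{k<T}\frac{T-k}{k+1}=\sum_{n=1}^T\sum_{i=1}^n\frac1i\ge\ln\bigl((T+1)!\bigr)\ge\frac T2\ln(T+1).
\end{equation*}

\section{Proof of Lemma \ref{join}}
(a) Put $v=x-y$ and $r=\nabla f(y)-\nabla f(x)$, so that $v+r\in\partial F(y)$. Smoothness and convexity give
\begin{align*}
f(x)&\ge f(y)+\langle\nabla f(y),v\rangle+\tfrac12\|r\|^2,\\
f(u)&\ge f(x)+\langle\nabla f(x),u-x\rangle,\\
g(u)&\ge g(y)+\langle v-\nabla f(x),u-y\rangle;
\end{align*}
see \cite[Theorem 2.1.5]{nesterov} for the first line. Their sum is
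\begin{equation*}
2(F(u)-F(y))\ge\|v+r\|^2+\|y-u\|^2-\|x-u\|^2,
\end{equation*}
which implies \eqref{implicit} with $S=1$.

(b) Let the three blocks map $x\mapsto y\mapsto y'\mapsto z$. Put $S=S_1+b+S_2$ and
\begin{equation*}
A=|\partial F(y)|^2,\qquad B=|\partial F(z)|^2,\qquad\Delta=F(y)-F(z),\qquad D=\Delta-(S_2+b)A.
\end{equation*}
These numbers are finite by \eqref{implicit}. Adding the inequalities of the last two blocks gives
\begin{equation}\label{two}
2S_2(F(z)-F(u))+2b(F(y)-F(u))+S_2^2B+\|z-u\|^2\le\|y-u\|^2+b^2A.
\end{equation}
The choices $u=y$ and $u=z$ yield
\begin{equation*}
S_2^2B+\|z-y\|^2\le2S_2\Delta+b^2A,\qquad S_2^2B+2b\Delta\le\|z-y\|^2+b^2A.
\end{equation*}
Their average is $S_2^2(B-A)\le(S_2-b)D$.

By convexity, $\Delta\le\sqrt A\,\|z-y\|$, so $2(S_2+b)\Delta\le\|z-y\|^2+(S_2+b)^2A$. Adding this to the inequality for $u=y$ gives $S_2^2(B-A)\le-2bD$.

Consequently $S_2^2(B-A)\le\theta D$ for every $\theta\in[-2b,S_2-b]$. The hypothesis on $b$ says exactly that $\theta=2S_2^2/(S+S_2)$ lies in this interval. Hence $(S+S_2)(B-A)\le2D$. Multiplying by $S-S_2=S_1+b$, we obtain
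\begin{equation*}
(S^2-S_2^2)B\le2(S_1+b)\Delta+(S_1^2-b^2)A.
\end{equation*}
The sum of this inequality, \eqref{two}, and \eqref{implicit} for the first block is \eqref{implicit} for the whole block with length $S$.

\section{Proof of Theorem \ref{upper}}
Let $L=1$ and $R=\|x^0-x^*\|$.

\emph{Step 1: iterates inside a block.} Fix $y$ with $a:=|\partial F(y)|<\infty$. We claim that all iterates of $\mathcal S_j$ started at $x$ lie within distance
\begin{equation}\label{excursion}
2(3/2)^j\bigl(\|x-y\|+\rho^ja\bigr)
\end{equation}
of $y$. Let $z$ be the output of $\mathcal S_j$, and put $S=\rho^j$ and $D=\|x-y\|+Sa$. Using \eqref{implicit} with $u=y$ and $F(z)-F(y)\ge-a\|z-y\|$, we get
\begin{equation*}
S^2|\partial F(z)|^2+(\|z-y\|-Sa)^2\le D^2.
\end{equation*}
Thus $\|z-y\|\le D+Sa\le2D$, which proves the claim for $j=0$.

For the induction step, note that $\mathcal R_j$ has length at most $S/2$. Started at $z$, it stays within $D/2$ of $z$, hence within $\frac32D+Sa$ of $y$. Every one of its iterates $x'$ therefore satisfies
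\begin{equation*}
\|x'-y\|+Sa\le\tfrac32\|x-y\|+\tfrac72Sa\le\tfrac32\bigl(\|x-y\|+\rho^{j+1}a\bigr).
\end{equation*}
Applying the induction hypothesis to both copies of $\mathcal S_j$ proves the claim for $\mathcal S_{j+1}$.

\emph{Step 2: function values.} The case $k=1$ follows from Lemma \ref{join}(a). Otherwise, $x^k$ is produced by a copy of $\mathcal S_j$ with $j\ge1$. Let $y$ be the starting point of this copy, and let $S$ now denote the total length of all preceding copies. If $n<50^j$ copies of $\mathcal S_j$ have been completed, then
\begin{equation}\label{total}
S=\sum_{i<j}(50\rho)^i+n\rho^j\ge100^{j-1}.
\end{equation}
By Lemma \ref{join}(b) with $b=0$, the preceding copies form an implicit block of length $S$. Hence $F(y)-\min F\le R^2/(2S)$ and $|\partial F(y)|\le R/S$. By \eqref{excursion}, the current copy stays within $r:=2\cdot4^jR/S$ of $y$.

In Lemma \ref{run} we have $b\le\delta T^2$, so all its stepsizes are at least $b/T^3$. Thus every stepsize in $\mathcal S_j$ is at least $c\rho^{-2j}\ge c6^{-j}$. The optimality condition of \eqref{scheme} gives
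\begin{equation*}
\nabla f(x^k)-\nabla f(x^{k-1})+\frac{\beta_{k-1}(x^{k-1}-x^{k-2})-(x^k-x^{k-1})}{\gamma_{k-1}}\in\partial F(x^k).
\end{equation*}
The inertial term vanishes in the first iteration of the copy, so this vector has norm at most $6r/\gamma_{k-1}$. By convexity and \eqref{total},
\begin{equation*}
F(x^k)-F(y)\le6r^2/\gamma_{k-1}\le C\,96^jR^2/S^2\le CR^2/S.
\end{equation*}
Therefore $F(x^k)-\min F\le CR^2/S$.

\emph{Step 3: counting iterations.} By \eqref{count} and \eqref{total},
\begin{equation*}
k\le\sum_{i<j}50^iN_i+(n+1)N_j\le CS/j.
\end{equation*}
Since $S\le(50\rho)^{j+1}$, we also have $\ln(k+1)\le Cj$. Hence $k\ln(k+1)\le CS$, and the theorem follows.

\section{Proof of Corollary \ref{linear}}
Let $L=1$, so that $\nu\rho^j\ge1$. Apply \eqref{implicit} with $u$ the minimizer closest to $x$, and write $d(\cdot)=\operatorname{dist}(\cdot,\arg\min F)$. The growth condition gives $3d(y)^2\le d(x)^2$. The same inequality \eqref{implicit} gives $F(y)-\min F\le d(x)^2/(2\rho^j)\le d(x)^2/4$. After $n$ copies the error is therefore at most $3^{-n}\|x^0-x^*\|^2$. By \eqref{count}, each copy has at most $C\kappa/\ln\kappa$ iterations.

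\end{document}
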